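# Beating Hedge on Compact Matrices: A Sharp Threshold at Compactness K/(K−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

ActiveHedge (Kumar et al., 2022) matches the regret bound of Hedge with few labels when the $M\times N$ matrix of expert predictions is $\zeta$-compact and a short burn-in is allowed. We ask how far that regret bound can be improved, and find a sharp threshold. With $K$ classes, a fixed error rate for the best expert, and any number of experts, the minimax expected regret is $\Theta(\sqrt M)$ if $\zeta<K/(K-1)$ and $\Theta(M)$ if $\zeta>K/(K-1)$. Below the threshold, compactness alone forces bounded doubling dimension, and we give an algorithm whose regret, burn-in and label bounds do not depend on $N$. For binary labels, a tree-code construction shows that its regret is optimal up to a factor $O(\ln\frac1{2-\zeta})$, provided $8/5\le\zeta<2$ and the best expert is allowed a sufficiently large multiple of $(2-\zeta)^{-3}$ mistakes. The construction also shows that a burn-in can lower the regret of a learner who already sees every label.

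## 1. Introduction

In prediction with expert advice, $N$ experts each guess a label in $[K]$ on each of $M$ rounds. If one of them makes at most $L=\epsilon M$ mistakes, Hedge has regret at most $\sqrt{2L\ln N}+\ln N$. Kumar, Abernethy and Saligrama (2022) showed how to keep this guarantee with roughly $\zeta L$ labels. Their learner knows the experts' predictions in advance and may play a few rounds out of turn, in a *burn-in*. The parameter $\zeta$ is the *compactness* of the predictions: the rounds on which a group of experts is not unanimous number at most $\zeta$ times the largest disagreement between two of its members.

That work takes the regret of Hedge as its target, since Hedge is optimal for arbitrary experts. Yet compact matrices are not arbitrary, and Hedge has no burn-in. Can either assumption improve the regret itself? The answer changes abruptly at one value of $\zeta$.

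**Theorem 1.1** (Informal). *Fix $K$, $\zeta\ge1$ and $\epsilon>0$, and allow any number of experts. The minimax expected regret on $\zeta$-compact matrices is $\Theta(\sqrt M)$ if $\zeta<\frac K{K-1}$ and $\Theta(M)$ if $\zeta>\frac K{K-1}$. At $K=\zeta=2$ it lies between $\Omega(M^{2/3})$ and $\tilde O(M^{3/4})$.*

The main step is combinatorial. Write $\zeta=(1-\delta)\frac K{K-1}$. If $\delta>0$, we prove that the experts have doubling dimension $O(\delta^{-1}\ln\delta^{-1})$, whatever $M$ and $N$ are. For binary labels we construct matrices that nearly attain this bound. They determine how the regret grows near the threshold and how much a burn-in helps.

**Theorem 1.2** (Informal). *Let $K=2$, $\zeta=2(1-\delta)\in[8/5,2)$ and $L\ge100\delta^{-3}$, and allow any number of experts. Put $h=\delta^{-1}\ln(2/\epsilon)$. Up to a factor $O(\ln\delta^{-1})$, the minimax expected regret is*

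1. *$\sqrt{L/\delta}+h$, if the burn-in is unrestricted;*
2. *$\sqrt{Lh}+h$, if the burn-in is at most a small constant times $h$.*

*The lower bounds hold even when all labels are free. The first upper bound needs a burn-in of only $O(h\ln\delta^{-1}+\ln L\cdot\ln\ln(4/\epsilon))$ rounds, and $O(L)$ further labels.*

For fixed $\zeta$ in this range, a short burn-in therefore reduces the leading term of the regret from $\sqrt{L\ln(2/\epsilon)}$ to $\sqrt L$. Two gaps in the regret bounds remain open: the factor $\ln\delta^{-1}$, and the exponent exactly at the threshold.

**Where the Threshold Comes From** Take $K=2$. Two experts drawn independently from a group disagree on any given round with probability at most $1/2$. A large group whose pairwise distances are all close to $r$ must therefore contest about $2r$ rounds, and compactness below $2$ forbids this. This is Plotkin's (1960) averaging argument. It does not bound the number of experts by itself, because their distances can be spread over many values. Our upper bound controls this spreading by a Ramsey-type argument. Our construction exploits it, by shrinking distances by a factor $1-\Theta(\delta)$ at each level of a binary tree.

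**Related Work** The model, the definition of compactness and the closest algorithm are due to Kumar et al. (2022). Their regret, burn-in and label bounds all grow with $N$. Their guarantees hold with high probability, while ours hold in expectation. Cesa-Bianchi et al. (2005) and Castro et al. (2023) study label-efficient prediction without a burn-in, and Hanneke (2025) determines the first-order label complexity of i.i.d. active learning. The aim of these works is to save labels, rather than to improve on full-information regret.

When the experts' predictions are known in advance, regret is governed by Rademacher complexity (Cesa-Bianchi et al., 1997), which gives bounds in terms of VC dimension; see also Hanneke et al. (2023). Devulapalli and Hanneke (2024) let the learner choose the entire order, and Livni and Singla (2026) give it a labelled preview of the sequence. Doubling dimension was used to analyze learning by Bshouty et al. (2009). Hanneke and Yang (2015) bound it by a constant times the VC dimension times the logarithm of the disagreement coefficient. Our bound has no VC factor, and no fixed $\zeta>1$ bounds the VC dimension (Section 2.2).

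Several of our tools are borrowed. The burn-in follows the elimination scheme of ActiveHedge and of Balcan et al. (2006). The forecaster used afterwards is a Rademacher relaxation (Rakhlin et al., 2012), analyzed by chaining. The structure theorem uses the neighborhood-passing idea of Erdős and Szekeres (1935) and, at the threshold, a positivity argument in the style of Delsarte et al. (1977). The hard matrices are random linear tree codes (Schulman, 1996) with varying block lengths. The label distributions adapt those of Ben-David et al. (2009) and Kääriäinen (2006).

## 2. Notation, Setting, and Background

Let $\mathbf X\in[K]^{M\times N}$ with $K,N\ge2$. Rows are rounds and columns are experts. Predicting a distribution $p$ on $[K]$ when the label is $y$ costs $1-p_y$. We write $\kappa=1-1/K$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### 2.1. Basics: Hedge

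**Theorem 2.1** (Freund & Schapire, 1997). *For $N$ experts with losses in $[0,1]$, Hedge with rate $\eta$ has total loss at most $(\eta L_x+\ln N)/(1-e^{-\eta})$, where $L_x$ is the total loss of any expert $x$. Given a bound $L\ge\min_xL_x$, it can be tuned to have regret at most $\sqrt{2L\ln N}+\ln N$.*

### 2.2. Compactness and Dimension

For a set $V$ of experts, the *points of contention* $\mathrm{PoC}(V)$ are the rows on which $V$ is not unanimous. Let $\mathrm{dist}$ be the Hamming distance between columns, and $\mathrm{diam}(V)$ the largest distance within $V$.

**Definition 2.2** (Kumar et al., 2022). For $\zeta\ge1$, the matrix $\mathbf X$ is *$\zeta$-compact* if $|\mathrm{PoC}(V)|\le\zeta\,\mathrm{diam}(V)$ for every nonempty $V$.

**Definition 2.3.** The *dimension* of $\mathbf X$ is the least $d\ge1$ such that, for all $0<\alpha\le\beta$, every set of experts with pairwise distances in $[\alpha,\beta]$ has at most $(2\beta/\alpha)^d$ members.

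This is the doubling dimension up to a constant factor, and $d\le\log_2N$ always. An *$\alpha$-net* of $V$ is a maximal subset with pairwise distances greater than $\alpha$. Assigning each expert to a nearest net point divides $V$ into *cells* of diameter at most $2\alpha$.

Matrices with small compactness can still have large VC dimension. Take all vectors in $\{0,1\}^v$ as experts, and repeat coordinate $i$ on $q^i$ rows, for an integer $q\ge2$. If $i$ is the largest coordinate on which $V$ is not unanimous, then $\mathrm{diam}(V)\ge q^i$ and $|\mathrm{PoC}(V)|\le q^{i+1}/(q-1)$. So this matrix is $\frac q{q-1}$-compact, and its VC dimension is $v$.

### 2.3. Online active learning with a burn-in

The learner receives $\mathbf X$ and an integer $L=\epsilon M$ with $1\le L\le M$. The labels are fixed in advance and are *admissible*, meaning that some expert makes at most $L$ mistakes.

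During the burn-in, the learner adaptively selects unplayed rows. Afterwards it plays the remaining rows in their given order. On every row it predicts, incurs its loss, and may then query the label. Regret is the total loss over all $M$ rows minus that of the best expert.

A learner's regret $\mathrm{REG}$, burn-in length and label complexity are expectations over its random choices, each maximized over admissible labels. We do not restrict running time.

## 3. Algorithm and Performance Guarantee

### 3.1. An Overview of ActiveChain

Phase I repeatedly halves the diameter of a set $V$ of candidate experts. Compactness makes all experts in a small cell agree on most rows, so a single test can eliminate the whole cell. Phase II runs a forecaster whose regret depends on the diameter and dimension of $V$, but not on its size.

For a $\zeta$-compact matrix of dimension $d$, set
$$r_j=2^{j+7}L,\qquad D=\min\{\ln N,\ d\ln(32\zeta)\},\qquad s_j=\Big\lceil D+2+\frac{\log_2L}{j}\Big\rceil .$$
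Let $T\ge0$ be the least integer with $r_T\ge M$. Then $T\le\log_2(1/\epsilon)$.

> **Algorithm 1: ActiveChain**
>
> Start with $V=[N]$.
>
> **Phase I.** For $j=T,\dots,1$, repeat the following *epoch* while $\mathrm{diam}(V)>r_j/2$.
>
> 1. Let $S=\mathrm{PoC}(V)$. Draw $k=\lceil32s_j|S|/r_j\rceil$ rows uniformly from $S$, with replacement.
> 2. Play and query each drawn row that is still unplayed. Predict with a single copy of Hedge over all experts, with $\eta=1$.
> 3. Remove from $V$ each expert that errs on at least $s_j$ of the $k$ draws. If this would empty $V$, keep one arbitrary member.
>
> **Phase II.** On the unplayed rows of $\mathrm{PoC}(V)$, run the forecaster of Lemma A.1 for $V$ and query every label. On the other unplayed rows, predict the common value of $V$ and do not query.

### 3.2. Regret and Label Guarantees

**Theorem 3.1.** *Let $\mathbf X$ be $\zeta$-compact with dimension $d$. Then ActiveChain has*

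1. *burn-in length at most $B_0:=68\zeta\sum_{j=1}^Ts_j=O\big(\zeta DT+\zeta\ln L\cdot\ln(T+1)\big)$;*
2. *label complexity at most $B_0+128\zeta L$;*
3. *regret $O\big(\sqrt{dL}+\min\{\ln N,B_0\}\big)$.*

**Proposition 3.2.** *Let $\mathbf X$ have dimension $d$, and put $H=\min\{\ln N,\ d\ln(2/\epsilon)\}$. With no burn-in and all labels queried, regret $O(\sqrt{HL}+H)$ is achievable.*

Both are proved in Appendix A. Since $d\le\log_2N$, the regret bound of ActiveChain is always within a constant factor of that of Hedge, or better. The next section shows that below the threshold it does not depend on $N$.

## 4. Compactness Bounds the Dimension

**Theorem 4.1.**

1. *If $\mathbf X$ is $\zeta$-compact and $\delta:=1-\kappa\zeta>0$, then $\mathbf X$ has dimension $O(\delta^{-1}\ln\delta^{-1})$. In particular it has at most $(2M)^{O(\delta^{-1}\ln\delta^{-1})}$ distinct columns.*
2. *If $K=2$ and $\mathbf X$ is $2$-compact, then $\mathbf X$ has at most $\exp\big(O(\sqrt M\ln^3(2M))\big)$ distinct columns.*

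The proof is in Appendix B. It repeatedly selects an expert and keeps only the experts near it, which retains a controlled fraction of them. The selected experts are pairwise close, so compactness limits their points of contention. On the other hand, as long as the remaining experts are spread out, we can choose each new one to contest many new rows. The spread must therefore fall every few steps, and counting the steps bounds the number of experts.

## 5. Lower Bounds

**The tree matrix.** Let $K=2$, and fix integers $1\le m\le h$ and $n\ge32m^2$. The experts are the vectors $a\in\mathbb F_2^h$. The rows form blocks $I_1,\dots,I_h$, where $I_i$ has $n_i=n\,2^{\lceil i/m\rceil-1}$ rows. For coefficients $g_{t,l}\in\mathbb F_2$, set
$$X_{t,a}=a_i+\sum_{l>i}g_{t,l}\,a_l\pmod 2\qquad(t\in I_i).\tag{1}$$
Suppose $i$ is the largest coordinate where two experts differ. They agree on the blocks above $i$ and disagree on all of $I_i$. For random coefficients they also disagree on about half of the rows below $I_i$. The full disagreement on $I_i$ is what brings the compactness under $2$.

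**Theorem 5.1.** *Let $K=2$. Let $m,h$ be integers with $1\le m\le h\le m\lfloor\log_2(1+1/\epsilon)\rfloor$, and suppose $L\ge32m^3$. There is an $\frac{8m}{4m+1}$-compact matrix with $M$ rows and $2^h$ experts on which every learner satisfies the following.*

1. *$\mathrm{REG}\ge\max\{\sqrt{mL}/4,\ h/2\}$.*
2. *If its burn-in length is at most $h/16$, then $\mathrm{REG}\ge\sqrt{hL}/7$.*
3. *If its label complexity is at most $Q$, then $\mathrm{REG}\ge\frac L8\min\{1,\sqrt{m/(8Q)}\}$.*

The proof is in Appendix C. By part 3, regret $R<L/8$ requires $mL^2/(512R^2)$ labels. For large $L$, regret $O(\sqrt{mL})$ therefore requires $\Omega(L)$ labels, however long the burn-in is.

**Corollary 5.2.** *Let $K=2$, $\zeta\ge8/5$ and $\delta=\max\{0,1-\zeta/2\}$. With $1/0=\infty$, put*
$$m_*=\min\{\ln N,\ \delta^{-1}\},\qquad h_*=\min\{\ln N,\ \delta^{-1}\ln(2/\epsilon)\},$$
*and suppose $L\ge100m_*^3$. Up to a factor $O(\ln(2+m_*))$, the minimax regret over $\zeta$-compact $M\times N$ matrices is $\sqrt{m_*L}+h_*$. If the burn-in length is limited to $ch_*$, for a small absolute constant $c>0$, it is $\sqrt{h_*L}+h_*$ up to the same factor.*

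*Proof.* For the lower bounds, apply Theorem 5.1 with
$$m=\min\Big\{\lfloor\log_2N\rfloor,\Big\lfloor\frac{1-\delta}{4\delta}\Big\rfloor\Big\},\qquad h=\min\big\{\lfloor\log_2N\rfloor,\ m\lfloor\log_2(1+1/\epsilon)\rfloor\big\},$$
and duplicate columns to reach $N$. Here $\frac{8m}{4m+1}\le\zeta$, $m=\Theta(m_*)$, $h=\Theta(h_*)$ and $32m^3\le100m_*^3$.

For the upper bounds, Hedge suffices if $\delta^{-1}\ge\ln N$. Otherwise Theorem 4.1 gives $d=O(m_*\ln m_*)$. Apply Theorem 3.1 and Proposition 3.2, using $2\ln L\cdot\ln(T+1)\le\ln^2L+\ln^2(T+1)=O(\sqrt L+T)$. ∎

Taking $N$ large gives Theorem 1.2. The formal version of Theorem 1.1 is as follows.

**Theorem 5.3.** *Fix $K\ge2$, $\zeta\ge1$ and $\epsilon\in(0,1]$, and let $M\to\infty$ with $L=\epsilon M$ an integer. Let $\mathcal R(M)$ be the supremum, over $\zeta$-compact matrices with $M$ rows, of the least achievable regret. With constants depending on $K,\zeta,\epsilon$:*

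1. *if $\zeta<K/(K-1)$, then $\mathcal R(M)=\Theta(\sqrt M)$;*
2. *if $\zeta>K/(K-1)$, then $(\kappa-1/\zeta)\,\epsilon M\le\mathcal R(M)\le M$;*
3. *if $K=\zeta=2$, then $\mathcal R(M)=\Omega(M^{2/3})$ and $\mathcal R(M)=O(M^{3/4}\ln^{3/2}M)$.*

*Proof.* (1) The upper bound follows from Theorem 4.1 and Proposition 3.2. For the lower bound, take two experts that differ on exactly $L$ rows. Label each of these rows by a fair coin flip between the two predictions, and label the other rows by the common prediction. The expected regret is at least $\sqrt{L/8}$ by Lemma D.1(d).

(2) Take as experts a maximal subset of $[K]^L$ with pairwise distances at least $L/\zeta$. Add $M-L$ unanimous, correctly labelled rows. This matrix is $\zeta$-compact. By maximality, every labelling of the first $L$ rows is within distance $L/\zeta$ of an expert. On uniformly random labels, any learner has expected loss at least $\kappa L$. The upper bound is trivial.

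(3) For the lower bound, use Theorem 5.1 with $m=h=\lfloor(L/32)^{1/3}\rfloor$. For the upper bound, run Hedge on the distinct columns and apply Theorem 4.1(2). ∎

## A. Proof of Theorem 3.1

We begin with the Phase II forecaster. The argument is standard, and we include it to cover all $K$.

**Lemma A.1.** *Let $\mathbf X$ have dimension $d$, and let $V$ be a nonempty set of experts with $\mathrm{diam}(V)\le r$. On any list of distinct rows known in advance, a forecaster that sees each label after predicting can guarantee regret $O(\sqrt{dr})$ against $V$.*

*Proof.* Number the rows $1,\dots,n$. Let $\sigma_{t,y}$, for $t\le n$ and $y\in[K]$, be independent uniform signs. Let $L_{x,t}$ be the loss of expert $x$ on the first $t$ rows, and define
$$\Phi_t=\mathbb E\max_{x\in V}\Big(-L_{x,t}+2\sum_{u>t}\sigma_{u,X_{u,x}}\Big).$$
We claim that on row $t$ some prediction $p$ satisfies $1-p_y+\Phi_t\le\Phi_{t-1}$ for every label $y$. Summing over $t$ then bounds the regret by $\Phi_0$.

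Put $F_x=-L_{x,t-1}+2\sum_{u>t}\sigma_{u,X_{u,x}}$, so that
$$1-p_y+\Phi_t=-p_y+\mathbb E\max_x\big(F_x+\mathbb 1[X_{t,x}=y]\big).$$
By the minimax theorem, it suffices to answer each distribution $q$ of $y$. Let $p$ be the point mass on a mode of $q$. Let $y'$ be an independent copy of $y$, and $\tau$ an independent uniform sign. By Jensen's inequality and symmetry, the expectation of the last display is at most
$$\mathbb E\max_x\big(F_x+\mathbb 1[X_{t,x}=y]-q_{X_{t,x}}\big)\le\mathbb E\max_x\Big(F_x+\tau\big(\mathbb 1[X_{t,x}=y]-\mathbb 1[X_{t,x}=y']\big)\Big).$$
Condition on $y,y'$. If they are equal, the right side is at most $\Phi_{t-1}$ by Jensen's inequality. Otherwise, realize $\tau$ as $\sigma_{t,y}$ or $-\sigma_{t,y'}$ according to a fair coin. Then $\mathbb E[2\sigma_{t,z}\mid\tau]=\tau(\mathbb 1[z=y]-\mathbb 1[z=y'])$ for all $z\in[K]$, and Jensen's inequality again gives the claim.

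It remains to bound $\Phi_0=2\,\mathbb E\max_xG_x$, where $G_x=\sum_t\sigma_{t,X_{t,x}}$. Let $V_l$ be an $r2^{-l}$-net of $V$. Then $|V_0|=1$ and $|V_l|\le2^{(l+1)d}$, and $V_l$ contains every distinct column of $V$ once $r2^{-l}<1$. Link each point of $V_l$ to a nearest point of $V_{l-1}$. The difference of $G$ along a link is a sum of at most $4r2^{-l}$ independent signs. By Lemma D.1(c),
$$\mathbb E\max_xG_x\le\sum_{l\ge1}\sqrt{8r2^{-l}(l+1)d\ln2}=O(\sqrt{dr}).\qquad∎$$

Now consider an epoch at level $j$, and write $r=r_j$ and $s=s_j$. At its start, $r/2<\mathrm{diam}(V)\le r$. Hence $r/2<|S|\le\zeta r$, and
$$\frac{32s}r\le\frac k{|S|}\le\frac{34s}r,\qquad k\le34\zeta s.\tag{2}$$
Let $b$ be a best expert.

**Lemma A.2.** *Conditionally on the past, an epoch at level $j$ has the following properties.*

1. *It ends with $\mathrm{diam}(V)\le r/2$ with probability at least $1/2$.*
2. *The expected number of draws on which $b$ errs is at most $34sL/r$.*
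3. *It removes $b$ with probability at most $4^{-j}/L$.*

*Proof.* Divide $V$ into cells using an $r/(16\zeta)$-net. There are at most $e^D$ cells. By compactness, each cell has at most $r/8$ points of contention.

Suppose a cell contains an expert with more than $r/4$ mistakes on $S$. Then there are at least $r/8$ rows of $S$ on which every member of the cell errs. By (2), the number of draws among these rows is binomial with mean at least $4s$. It is below $s$ with probability at most $e^{-s}$, by Lemma D.1(a).

So with probability at least $1-e^{D-s}\ge1/2$, every expert that passes the test has at most $r/4$ mistakes on $S$. Two such experts agree outside $S$, and hence are within distance $r/2$. If no expert passes, $V$ becomes a singleton. This proves part 1.

Part 2 follows from (2). By Lemma D.1(a), $b$ errs on at least $s$ draws with probability at most $(34eL/r)^s\le2^{-js}\le4^{-j}/L$. ∎

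*Proof of Theorem 3.1.* By Lemma A.2(1), each level has at most two epochs in expectation. Together with (2), this bounds the burn-in length by $B_0$. Phase II starts with $\mathrm{diam}(V)\le128L$, so it queries at most $128\zeta L$ labels.

The expected loss in Phase I is at most $B_0$. Moreover, by Lemma A.2(2), the expected loss of $b$ in Phase I is at most $\sum_j68s_jL/r_j\le s_1$. By Theorem 2.1, the learner's expected loss in Phase I is therefore also $O(s_1+\ln N)=O(\ln N+\sqrt L)$.

By Lemma A.1, the loss in Phase II is at most the total loss of $b$ plus $\mathrm{dist}(b,V)+O(\sqrt{dL})$, where $V$ is the final candidate set. If $b$ is never removed, then $\mathrm{dist}(b,V)=0$. If it is removed at level $j$, then $\mathrm{dist}(b,V)\le r_j$. By Lemma A.2(3),
$$\mathbb E\,\mathrm{dist}(b,V)\le\sum_{j\ge1}\frac{2\cdot4^{-j}}L\,r_j=256.$$
Adding the two phases proves the regret bound. ∎

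### A.1. Proof of Proposition 3.2

If $H=\ln N$, use Hedge. Otherwise, an $L$-net divides the experts into at most $(2/\epsilon)^d=e^H$ cells, each of diameter at most $2L$. Run the forecaster of Lemma A.1 for each cell, and combine these forecasters with Hedge.

The forecaster for the cell of $b$ has regret $O(\sqrt{dL})$. Since $d=O(H)$, its total loss is $O(L+H)$. By Theorem 2.1, combining the forecasters adds regret $O(\sqrt{(L+H)H}+H)$. ∎

## B. Proof of Theorem 4.1

For a nonempty set $A$ of experts, define its *spread*
$$R(A)=\max_\nu\ \mathbb E_{x,x'\sim\nu}\,\mathrm{dist}(x,x'),$$
where $\nu$ ranges over distributions on $A$ and $x,x'$ are independent. The spread cannot increase when we pass to a subset, and $\mathrm{diam}(A)/2\le R(A)\le\mathrm{diam}(A)$.

The first lemma says that a set with large spread contains an expert that contests many new rows.

**Lemma B.1.** *For nonempty sets $S,A$ of experts, some $x\in A$ satisfies*
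$$|\mathrm{PoC}(S\cup\{x\})|-|\mathrm{PoC}(S)|\ge\tfrac12\big(R(A)-\kappa|\mathrm{PoC}(S)|\big).$$

*Proof.* Draw $x,x'$ independently from a distribution attaining $R(A)$. On a row of $\mathrm{PoC}(S)$, they disagree with probability at most $1-1/K=\kappa$. On any other row, they can disagree only if one of them departs from the common value of $S$. Summing over rows gives
$$R(A)\le\kappa|\mathrm{PoC}(S)|+2\,\mathbb E\,|\mathrm{PoC}(S\cup\{x\})\setminus\mathrm{PoC}(S)|.\qquad∎$$

The next lemma turns a supply of close pairs into a bound on the number of experts.

**Lemma B.2.** *Let $0\le\delta\le1/2$, and let $\mathbf X$ be $\frac{1-\delta}\kappa$-compact. Let $A_0$ be a nonempty set of experts with pairwise distances in $[\alpha,\beta]$, where $0<\alpha\le\beta$, and put $\Lambda=\ln(2\beta/\alpha)$. Let $\Gamma\subset(0,3]$ be finite, and let $p_\gamma\in(0,1]$ for $\gamma\in\Gamma$.*

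*Suppose that for every $A\subseteq A_0$ with $|A|\ge2$ there is $\gamma\in\Gamma$ such that at least $p_\gamma|A|^2$ pairs $(x,x')\in A\times A$ satisfy*
$$\mathrm{dist}(x,x')\le(1+\delta-\gamma/2)\,R(A).\tag{3}$$
*Then*
$$\ln|A_0|\le\sum_{\gamma\in\Gamma}\Big(1+\frac{8\Lambda}\gamma\Big)\Big(2+4\ln\frac8\gamma\Big)\ln\frac2{p_\gamma}.$$

*Proof.* For $\gamma\in\Gamma$ and integers $l\ge0$, put $r_{\gamma,l}=\beta e^{-l\gamma/8}$, and keep a set $S_{\gamma,l}$ that is initially empty. Start with $A=A_0$, and repeat the following step while $|A|\ge2$.

Choose $\gamma$ as in the hypothesis, and choose $l$ with $r_{\gamma,l+1}<R(A)\le r_{\gamma,l}$. Call $(\gamma,l)$ the *type* of the step. Since $\alpha/2\le R(A)\le\beta$, we have $0\le l\le8\Lambda/\gamma$. For $x\in A$, let $A_x$ be the set of $x'\in A$ satisfying (3), and let
$$A'=\{x\in A:\ |A_x|\ge p_\gamma|A|/2\}.$$
Counting pairs gives $|A'|\ge p_\gamma|A|/2$. Now make one of two moves.

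- *Drop.* If $R(A')\le r_{\gamma,l+1}$, replace $A$ by $A'$.
- *Insert.* Otherwise, choose $x\in A'$ maximizing $|\mathrm{PoC}(S_{\gamma,l}\cup\{x\})|$. Add $x$ to $S_{\gamma,l}$ and replace $A$ by $A_x$.

Either move keeps at least a $p_\gamma/2$ fraction of $A$. It therefore suffices to show that each type occurs at most $2+4\ln(8/\gamma)$ times. The process then stops with $|A|=1$, and the bound follows.

Fix a type, and write $r=r_{\gamma,l}$ and $S=S_{\gamma,l}$. After a drop this type never recurs, because the spread cannot increase.

Each expert inserted into $S$ lies in the set $A_x$ of every earlier insertion $x$. Hence $\mathrm{diam}(S)\le(1+\delta-\gamma/2)r$ whenever $S$ is nonempty. Compactness and $\delta\le1/2$ give
$$\kappa|\mathrm{PoC}(S)|\le(1-\delta)(1+\delta-\gamma/2)\,r\le(1-\gamma/4)\,r.$$
So after every insertion, the gap $g=(1-\gamma/8)r-\kappa|\mathrm{PoC}(S)|$ lies in $[\gamma r/8,\ r]$.

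At an insertion we have $R(A')>re^{-\gamma/8}\ge(1-\gamma/8)r$. By Lemma B.1, every insertion after the first increases $|\mathrm{PoC}(S)|$ by at least $g/2$. Since $\kappa\ge1/2$, it multiplies $g$ by at most $3/4$. The number of insertions is thus at most $1+\log_{4/3}(8/\gamma)\le1+4\ln(8/\gamma)$. ∎

*Proof of Theorem 4.1(1).* Since $\zeta\ge1$, we have $\delta\le1/2$. Let $\Gamma$ consist of the numbers $\gamma_i=2^i\delta\le3$ with $i\ge0$, and set $p_{\gamma_i}=4^{-i}/2$.

To verify the hypothesis of Lemma B.2, draw $x,x'$ independently and uniformly from $A$, and put
$$W=1+\delta-\mathrm{dist}(x,x')/R(A).$$
Then $\mathbb EW\ge\delta$ and $W\le3/2$, and (3) is the event $W\ge\gamma/2$. We have pointwise
$$W\le\frac\delta2+\sum_{\gamma\in\Gamma}\frac\gamma2\,\mathbb 1[W\ge\gamma/2].$$
Indeed, this is clear if $W<\delta/2$. If $\gamma_i/2\le W<\gamma_i$, then $\gamma_i\le3$ and the right side equals $\gamma_i$.

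Taking expectations gives $\sum_i2^i\Pr[W\ge\gamma_i/2]\ge1$. Since $\sum_i2^ip_{\gamma_i}<1$, some $i$ has $\Pr[W\ge\gamma_i/2]\ge p_{\gamma_i}$, as required.

As $\Lambda\ge\ln2$ and $\gamma\le3$, we have $1+8\Lambda/\gamma\le13\Lambda/\gamma$. Lemma B.2 now gives
$$\ln|A_0|\le\frac{13\Lambda}\delta\Big(2+4\ln\frac8\delta\Big)\sum_{i\ge0}\frac{(i+1)\ln4}{2^i}=O\big(\Lambda\,\delta^{-1}\ln\delta^{-1}\big).$$
This is the dimension bound. To count distinct columns, take $\alpha=1$ and $\beta=M$. ∎

*Proof of Theorem 4.1(2).* View the distinct columns as points of $\{0,1\}^M$, so that $\mathrm{dist}(x,x')=\|x-x'\|_2^2$. Let $A$ contain at least two of them. Let $\nu$ attain $R=R(A)$, and let $\bar x$ be its mean, so that $\mathbb E_{x'\sim\nu}\|x'-\bar x\|^2=R/2$.

Moving a small amount of mass to any $x\in A$ cannot increase the objective defining $R$. Hence $\mathbb E_{x'\sim\nu}\|x-x'\|^2\le R$, that is, $\|x-\bar x\|^2\le R/2$. We can therefore append one coordinate to $\sqrt{2/R}\,(x-\bar x)$ to obtain a unit vector $u_x\in\mathbb R^{M+1}$. These vectors satisfy
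$$\mathrm{dist}(x,x')\le\tfrac R2\|u_x-u_{x'}\|^2=R\,\big(1-\langle u_x,u_{x'}\rangle\big).$$

Let $Z=\langle u_x,u_{x'}\rangle$ for independent uniform $x,x'\in A$. Then
$$\mathbb EZ^3=\|\mathbb E\,u_x^{\otimes3}\|^2\ge0,\qquad\mathbb EZ^2=\|\mathbb E\,u_xu_x^\top\|_F^2\ge\frac1{M+1},$$
where the last inequality holds because the matrix has trace $1$. Put $\theta=(2M+2)^{-1/2}$ and
$$f(z)=(z-\theta)(z+2\theta)^2=z^3+3\theta z^2-4\theta^3.$$
Then $\mathbb Ef(Z)\ge2\theta^3$. Also $f\le0$ on $[-1,\theta]$ and $f\le4$ on $[\theta,1]$. It follows that $\Pr[Z>\theta]\ge\theta^3/2$.

So Lemma B.2 applies with $\delta=0$, $\Gamma=\{2\theta\}$, $p_{2\theta}=\theta^3/2$, $\alpha=1$ and $\beta=M$. Its bound is $O(\sqrt M\ln^3(2M))$. ∎

## C. Proof of Theorem 5.1

In the tree matrix, let $M_i=n_1+\dots+n_i$. Then
$$M_i\le mn\big(2^{\lceil i/m\rceil}-1\big)\le2mn_i,\qquad n_i\ge ni/m\ge32mi.\tag{4}$$

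**Lemma C.1.** *For some choice of coefficients, the tree matrix is $\frac{8m}{4m+1}$-compact.*

*Proof.* Choose the coefficients independently and uniformly. Let $v\ne0$ have largest nonzero coordinate $i$. By (1), column $v$ is $0$ on the blocks above $i$, is $1$ on $I_i$, and has independent uniform entries on the blocks below $i$. Its expected weight is $(M_i+n_i)/2$. By Lemma D.1(b) and (4), its weight is below $M_i/2+n_i/4$ with probability at most
$$e^{-n_i^2/(8M_i)}\le e^{-n_i/(16m)}\le e^{-2i}.$$
There are $2^{i-1}$ such vectors, and $\sum_i2^{i-1}e^{-2i}<1$. Fix coefficients for which none of these events occurs.

Let $|V|\ge2$, and let $i$ be the largest coordinate on which members of $V$ differ. Then $|\mathrm{PoC}(V)|\le M_i$. By linearity and (4), two members differing in coordinate $i$ are at distance at least $M_i/2+n_i/4\ge\frac{4m+1}{8m}M_i$. ∎

Take $n=\lfloor L/m\rfloor$. Then $n\ge32m^2$ and $L/2\le mn\le L$. By (4) and the assumption on $h$, we have $M_h\le L/\epsilon=M$. Pad the matrix to $M$ rows with all-zero rows. Mark $w=\lfloor L/h\rfloor\le n$ rows in each block, and order the rows so that the marked ones come first.

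Parts 1 and 2 use the following labels.

**Lemma C.2.** *Let $u\le h$ and $s\le n$ satisfy $us\le L$. Choose $s$ rows in each of $I_1,\dots,I_u$ and label them by independent fair coins. There is an expert $a$, depending on these labels and with $a_l=0$ for $l>u$, whose expected number of mistakes on the chosen rows is at most $us/2-u\sqrt{s/8}$. Labelling all other rows according to $a$ gives an admissible sequence.*

*Proof.* Choose $a_u,a_{u-1},\dots,a_1$ in turn. Flipping $a_i$ flips every prediction on $I_i$ and none on higher blocks. Choose the value that makes fewer mistakes on the chosen rows of $I_i$. Their labels are independent of $a_{i+1},\dots,a_u$, so the expected number of mistakes there is at most $s/2-\sqrt{s/8}$, by Lemma D.1(d). In total, $a$ makes at most $us\le L$ mistakes. ∎

*Proof of Theorem 5.1.* In each part we bound the expected regret under a distribution on admissible labels.

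**Part 1.** Apply Lemma C.2 with $u=m$ and $s=n$. Every row of the first $m$ blocks receives a fair coin, and every other label is $0$. In whatever order it plays, the learner has expected loss at least $mn/2$. Its expected regret is at least $m\sqrt{n/8}\ge\sqrt{mL}/4$.

For the second bound, label all rows according to a uniformly random expert $a$. Each row is a linear form in $a$, and by (1) these forms have rank $h$. In any order of play, exactly $h$ rows lie outside the span of the rows played before them. The label of such a row is uniform given all earlier labels. The learner's expected loss is therefore at least $h/2$, while $a$ makes no mistakes.

**Part 2.** If $L<h$, the bound $h/2$ from part 1 suffices. Otherwise $w\ge1$ and $hw\ge L/2$. Apply Lemma C.2 to the marked rows, with $u=h$ and $s=w$. The unmarked labels now carry information about the coins, and we must bound what the burn-in gains from it.

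Fix the learner's random choices, and extend its strategy arbitrarily to all label histories. Let $Z$ be the string of labels queried during the burn-in. Its possible values form a prefix-free set, so $\sum_z2^{-|z|}\le1$.

The marked rows come first in the given order. So when $Z=z$, the prediction on a marked row is a function of $z$ and the labels of earlier marked rows. If that row was played in the burn-in, it is a function of $z$ alone. Using these functions, define
$$G_z=\sum_{t\text{ marked}}\big(\tfrac12-\text{loss on row }t\big)$$
for *every* outcome of the coins, whether or not that outcome leads to $Z=z$.

For fixed $z$, this is a sum of $hw$ martingale differences in $[-\frac12,\frac12]$. Lemma D.1(b) gives, for every $\lambda>0$,
$$\mathbb E\big[2^{-|Z|}e^{\lambda G_Z}\big]\le\sum_z2^{-|z|}\,\mathbb Ee^{\lambda G_z}\le e^{\lambda^2hw/8}.$$
Apply Jensen's inequality, average over the learner's random choices, and use $\mathbb E|Z|\le h/16$. This gives
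$$\mathbb EG_Z\le\inf_{\lambda>0}\Big(\frac{h\ln2}{16\lambda}+\frac{\lambda hw}8\Big)=h\sqrt{\frac{w\ln2}{32}}.$$
The learner's loss is at least $hw/2-G_Z$. By Lemma C.2, its expected regret is at least
$$h\sqrt w\Big(\sqrt{1/8}-\sqrt{(\ln2)/32}\Big)\ge0.206\sqrt{hL/2}\ge\sqrt{hL}/7.$$

**Part 3.** Put $\gamma=\frac12\min\{1,\sqrt{m/(8Q)}\}$. Draw $a$ uniformly among the vectors supported on the first $m$ coordinates. On each row $t$ of the first $m$ blocks, independently, let the label equal $X_{t,a}$ with probability $\frac12+\gamma$. All other labels are $0$. Expert $a$ makes at most $mn\le L$ mistakes.

Let $Z$ now denote the learner's random choices together with all its queries and their answers. Each query reveals at most $\mathrm{KL}\big(\mathrm{Ber}(\frac12+\gamma)\,\|\,\mathrm{Ber}(\frac12)\big)\le4\gamma^2$ nats about $a$. By the chain rule, $I(a;Z)\le4\gamma^2Q$.

For a row $t$ in the first $m$ blocks, let $p_t$ be the probability that the learner assigns to label $1$. The noise on row $t$ is independent of $(a,p_t)$. The learner's expected excess loss over $a$ on this row is therefore $2\gamma\,\mathbb E|p_t-X_{t,a}|$. Since $p_t$ is a function of $Z$ and $X_{t,a}$ is a uniform bit, Pinsker's inequality gives
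$$\mathbb E|p_t-X_{t,a}|\ge\tfrac12-\sqrt{I(X_{t,a};Z)/2}.$$

Split these rows into $n$ groups, each containing one row from each of the $m$ blocks. By the triangular form of (1), the bits $X_{t,a}$ within a group are independent. Their mutual informations with $Z$ therefore sum to at most $I(a;Z)$. By Cauchy–Schwarz, each group satisfies
$$\sum_t\mathbb E|p_t-X_{t,a}|\ge\frac m2-\sqrt{2m\gamma^2Q}\ge\frac m4.$$
The expected regret is at least $2\gamma\cdot nm/4\ge\gamma L/4$, as claimed. ∎

## D. Auxiliary lemmas

Parts (a) to (c) below are the standard Chernoff, Azuma–Hoeffding and maximal inequalities. Part (d) is due to Szarek (1976).

**Lemma D.1.**

(a) *If $Y$ is binomial with mean $\mu$, then $\Pr[Y\le\mu/4]\le e^{-9\mu/32}$, and $\Pr[Y\ge s]\le(e\mu/s)^s$ for every integer $s\ge1$.*

(b) *If $G$ is a sum of at most $n$ martingale differences in $[-\frac12,\frac12]$, then $\mathbb Ee^{\lambda G}\le e^{\lambda^2n/8}$ for all $\lambda$, and $\Pr[G\le-t]\le e^{-2t^2/n}$ for all $t>0$.*

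(c) *If each of $J$ random variables is a sum of at most $n$ independent uniform signs, then their maximum has expectation at most $\sqrt{2n\ln J}$.*

(d) *A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$.*
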